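# A log log Law for Weighted Optimization in Nonlinear Learning and Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an overparameterized linear model, weighting the data mismatch does not change the learned interpolant. We determine how much of this insensitivity survives when the model is nonlinear and is trained by gradient descent. The answer depends on the number $m$ of dyadic scales occupied by the singular values of the weighted Jacobian. This number is at most the number of data, and at most $1+\log_2\kappa$, where $\kappa$ is the condition number. Let $\omega$ measure the nonlinearity and $h$ the length of the Newton step; neither depends on the weight. If $\omega h\log(2+m)$ is small, training stays within $C\omega h^2\log(2+m)$ of its linearization at all times. The logarithm is necessary for every weight: the worst-case second-order displacement of the interpolant is $(\frac1\pi\log m+O(1))\,\omega h^2$, and the worst-case radius of convergence has exact order $1/(\omega\log(2+m))$. Thus the powers of $\kappa$ in existing guarantees can be replaced by $\log\log\kappa$, and by nothing of smaller order.

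## 1 Introduction

Consider fitting observations $y\in\mathbb R^N$ with a model $F:\mathbb R^p\to\mathbb R^N$. We normalize so that $F(0)=0$ and call $\Psi=F'(0)\ne0$ the feature matrix. An invertible data weight $W\in\mathbb R^{N\times N}$ defines the problem

$$\min_\theta\ \tfrac12\|W(F(\theta)-y)\|^2 .\tag{1}$$

Diagonal matrices $W$ give importance weighting, and others give Sobolev-type losses. A weight in parameter space is a linear change of variables, which we regard as already made.

Engquist, Ren and Yang (2022) study (1) with $W=\Lambda_{[N]}^{-\alpha}=\mathrm{diag}(1,2^{-\alpha},\dots,N^{-\alpha})$. For linear feature regression they observe that this weight drops out of the solution in the overparameterized regime. They close by asking whether the conclusions of the linear theory withstand the errors that accumulate during iterative training of a nonlinear model.

Together these suggest a quantitative question: *for a nonlinear model, how far can the data weight move the learned interpolant?* The weights of interest become ill-conditioned as $N$ grows, so estimates for each fixed weight do not answer it.

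**Previous work on weighted training of nonlinear models.** Byrd and Lipton (2019) found empirically that the effect of importance weights fades during training. Zhai et al. (2023) proved, for a given reweighting scheme with positive limiting weights, that its effect on a network vanishes as the width tends to infinity.

The quantitative guarantees we know of deteriorate polynomially with conditioning. The uniform-in-time linearization theorem of Chizat, Oyallon and Bach (2019, Theorem 2.4) has a smallness condition containing $\mathrm{cond}(W)^3$. Applying Oymak and Soltanolkotabi (2019), or the tangential cone theory of Hanke, Neubauer and Scherzer (1995), to $WF$ also costs a power of the condition number. Finite-horizon estimates instead cost a power of the training time (Boix-Adserà and Littwin, 2023). Newton-type methods need only an affine covariant condition, which does not involve $W$ (Deuflhard and Heindl, 1979; Kaltenbacher, 2022).

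**Main contributions of this work.** We determine the behavior of gradient descent under that weight-free condition.

First, we compute the leading effect of $W$ on the interpolant, including its sharp asymptotic constant (Section 3). Second, we bound the distance between the nonlinear and linearized trajectories, allowing noise and early stopping. The bound is doubly logarithmic in both the condition number and the number of iterations, with constants independent of the dimensions (Section 4). Third, we show that the smallness condition in this bound is necessary for convergence, for every feature matrix and every weight (Section 5).

The proofs draw on several known ideas:

- The upper bound uses an endpoint form of Young's (1936) inequality, in the spirit of the $U^2$–$V^2$ duality and logarithmic interpolation of Hadac, Herr and Koch (2009). It also uses a length estimate of Łojasiewicz type.
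- The constant $1/\pi$ comes from triangular truncation of matrices (Kwapień and Pełczyński, 1970; Angelos, Cowen and Narayan, 1992; Mathias, 1993).
- The nonconvergent example is a high-dimensional version of the logarithmic spiral map (John, 1961).
- Gupta, Balakrishnan and Ramdas (2021) used geometrically separated spectra to produce long gradient paths for quadratic losses.

## 2 Weighted gradient descent formulation

Given data $y^\delta$, we solve (1) by the iteration

$$\theta_{k+1}=\theta_k-\eta F'(\theta_k)^{\mathsf T}W^{\mathsf T}W\big(F(\theta_k)-y^\delta\big).\tag{2}$$

We write $\bar\theta_k$ for the iterates obtained by replacing $F(\theta)$ with $\Psi\theta$, using the same data and the same $\theta_0$. Norms are Euclidean or operator norms, and $c,C$ denote positive absolute constants. There are three standing assumptions.

**(A-I)** $F(\theta)=\Psi(\theta+Q(\theta))$, where $Q(0)=0$, $Q'(0)=0$, and $Q'$ is $\omega$-Lipschitz with $\omega>0$.

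**(A-II)** $y^\delta=y+\delta$, where $y=\Psi g$.

**(A-III)** $\eta>0$ and $\eta\|W\Psi\|^2\le1$.

By the *overparameterized regime* we mean $\operatorname{rank}\Psi=N<p$. In this regime (A-I) holds for every model with Lipschitz Jacobian. Take $Q(\theta)=\Psi^+(F(\theta)-\Psi\theta)$, so that $\omega=\mathrm{Lip}(\Psi^+F')$, and take $g=\Psi^+y$. When $\operatorname{rank}\Psi<N$, assumption (A-I) is a range invariance condition. In neither case do $\omega$ and $g$ involve $W$.

Set

$$\Phi=\sqrt\eta\,W\Psi,\qquad B=\Phi^{\mathsf T}\Phi,\qquad \Pi=\Psi^+\Psi .$$

Let $\sigma^{(1)}$ be the largest singular value of $\Phi$. Recursively, let $\sigma^{(a+1)}$ be the largest positive singular value not exceeding $\sigma^{(a)}/2$. The length $m$ of this list is the **number of scales**. The disjoint intervals $(\sigma^{(a)}/2,\sigma^{(a)}]$ cover the positive singular values. The number $m$ does not depend on $\eta$, and

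$$m\le\min\{N,\ 1+\log_2\kappa\},\tag{3}$$

where $\kappa$ is the ratio of the extreme positive singular values of $W\Psi$.

## 3 Effect of the weight in training with noise-free data

Let $e_1,\dots,e_N$ be orthonormal eigenvectors of $B$ with positive eigenvalues $\lambda_i$, and define

$$K_{ij}=\frac{\lambda_i(1-\lambda_j)}{\lambda_i+\lambda_j-\lambda_i\lambda_j}.$$

The following result is proved in Appendix A.2.

**Theorem 3.1 (Exact second-order effect).** *In the overparameterized regime, let $Q$ be $C^2$, and let $\theta_0=0$ and $\delta=0$. Let $g=hu$, where $u=\sum_iu_ie_i$ is a unit vector. For small $h$ the iterates converge to an interpolant, and as $h\to0$,*

$$\theta_\infty=hu+h^2\Big(\zeta_W-\tfrac12\Pi Q''(0)[u,u]\Big)+o(h^2).$$

*Here $\zeta_W\in\ker\Psi$ is determined by*

$$\langle\zeta_W,z\rangle=\sum_{i,j}K_{ij}u_iu_j\,\langle Q''(0)[e_i,z],e_j\rangle,\qquad z\in\ker\Psi.\tag{4}$$

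*Moreover, for every $\Psi$, $W$ and $\eta$,*

$$\max_{Q,\,u}\|\zeta_W\|=\omega\Big(\frac1\pi\log m+O(1)\Big),\tag{5}$$

*where $Q$ ranges over the $C^2$ maps in (A-I) and the $O(1)$ term is bounded by an absolute constant. A quadratic $Q$ attains the maximum.*

We make three observations.

First, among the displayed terms only $\zeta_W$ depends on the weight. The whitening weight $W_0=(\Psi\Psi^{\mathsf T})^{-1/2}$ has $m=1$. Therefore (5) also gives the maximum of $\|\zeta_W-\zeta_{W_0}\|$, which is the discrepancy caused by changing the weight alone.

Second, $K_{ij}$ is close to $1$ if mode $i$ is learned long before mode $j$, and close to $0$ in the opposite case. The weight therefore acts through the order in which modes are learned. As $\eta\to0$ we have $K_{ij}+K_{ji}\to1$, so the weight then interacts only with the antisymmetric part of $\langle Q''(0)[e_i,z],e_j\rangle$. That part is a Lie bracket of gradient fields. It vanishes for the commuting parametrizations of Li et al. (2022).

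Third, suppose that $\Psi$ is the equispaced Fourier feature matrix of Engquist, Ren and Yang with $p=\nu N$, for an integer $\nu\ge2$, viewed as a real operator. Then $W_0$ is a multiple of the identity. Their weight $\Lambda_{[N]}^{-\alpha}$, with fixed $\alpha\ne0$, has $m\asymp\log N$, so the factor in (5) is

$$\frac1\pi\log\log N+O_\alpha(1).$$

Geometrically decaying sample weights raise it to $\frac1\pi\log N+O(1)$, and no weight raises it further.

## 4 Uniform bounds for training with noisy data

Theorem 3.1 fixes $W$ and lets $h$ tend to zero. The next result is nonasymptotic. For $T\in\{1,2,\dots,\infty\}$, put

$$m_T=\min\{m,\log T\},\qquad \ell_T=\log(2+m_T).$$

**Theorem 4.1 (Linearization for every weight).** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that*

$$\|\theta_0\|\le h,\qquad\|g\|\le h,\qquad\sqrt{\eta T}\,\|W\delta\|\le h,\qquad \omega h\,\ell_T\le c_0,$$

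*where the third condition means $\delta=0$ if $T=\infty$. Then*

$$\|\theta_k-\bar\theta_k\|\le C_0\,\omega h^2\ell_T\qquad\text{for all }k\le T.\tag{6}$$

*If $T=\infty$, the iterates converge to a solution of $F(\theta)=y$. This solution lies within $C_0\omega h^2\log(2+m)$ of the weight-independent point $\theta_0+\Psi^+(y-\Psi\theta_0)$.*

The proof is in Appendix A.3. It uses (A-I) only on the ball of radius $14h$.

By (3), the factor $\ell_T$ is at most of order

$$\min\{\log N,\ \log\log\kappa,\ \log\log T\}$$

for large values of these parameters. In particular, the single condition $\omega h\log(2+N)\le c_0$ covers all weights at once. Appendix B applies this to two-layer networks.

The restriction on the noise is the usual one for early stopping: it keeps the propagated noise in $\bar\theta_k$ below $h$. Under it, any error estimate for the linearized iteration transfers to (2) with the additive term (6).

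## 5 Sharp radius of convergence

A logarithmic displacement does not by itself show that convergence requires a logarithmic smallness condition. For comparison, the simplified Newton iteration $\theta\mapsto\theta-\Psi^+(F(\theta)-y)$ reads

$$\theta_{k+1}=(I-\Pi)\theta_0+\Pi g-\Pi Q(\theta_k).$$

For $\|\theta_0\|,\|g\|\le h$, this is a contraction of the ball of radius $3h$ as soon as $\omega h\le1/5$. Gradient descent needs more.

Fix $\Psi,W,\eta,\omega$. Let $h_*$ be the supremum of the radii $h$ for which the noise-free iteration (2) converges to an interpolant, for every $Q$ in (A-I) and all $\|\theta_0\|,\|g\|\le h$.

**Theorem 5.1 (Radius of convergence).** *For every $\Psi\neq0$, $W$ and $\eta$ satisfying (A-III),*

$$\frac{c}{\omega\log(2+m)}\ \le\ h_*\ \le\ \frac{C}{\omega\log(2+m)}.$$

*More precisely, take $y=0$. There are a smooth $Q$ satisfying (A-I) and a nonempty open set of initial points, all of norm at most $C/(\omega\log(2+m))$, from which the training loss stays bounded away from zero.*

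The proof is in Appendix A.4. The example rotates $\theta$ through an angle that depends on $\|\theta\|$. This turns the displacement of Section 3 into an outward drift, which then feeds on itself.

## 6 Concluding remarks

For full-batch gradient descent with a fixed weight, the nonlinear errors accumulate by a factor of exact worst-case order $\log(2+m)$. The same factor controls the displacement of the interpolant and the radius of convergence. For algebraic weights and Fourier features it is of order $\log\log N$. The observation that data weights do not matter under overparameterization thus persists, with this loss, for nonlinear models.

We have not treated stochastic gradients or weights that change during training. The constant in Theorem 3.1 is asymptotically exact, while Theorem 5.1 determines the radius only up to absolute constants.

## Appendix A. Proof of main results

We use three norms on finite sequences. For a sequence $f=(f_k)$ of vectors or matrices, set

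$$[f]=\sup_{t_0<t_1<\cdots}\Big(\sum_l\|f_{t_l}-f_{t_{l-1}}\|^2\Big)^{1/2},\qquad \|f\|_V=\max_k\|f_k\|+[f].$$

For a sequence of vectors $v$, set

$$\|v\|_S=\sup_{\mathcal J}\Big(\sum_{J\in\mathcal J}\Big\|\sum_{k\in J}v_k\Big\|^2\Big)^{1/2},\qquad \|v\|_*=\sup_{\|f\|_V\le1}\sum_k\langle f_k,v_k\rangle,$$

where $\mathcal J$ ranges over families of disjoint index intervals. Products of sequences are taken termwise. The product rule for differences gives $\|Ef\|_V\le\|E\|_V\|f\|_V$, and therefore

$$\|Ev\|_*\le\|E\|_V\|v\|_*.\tag{7}$$

To rewrite the iteration, define

$$r_k=\theta_k+Q(\theta_k)-g,\qquad \xi=\sqrt\eta\,W\delta,\qquad v_k=-\Phi^{\mathsf T}(\Phi r_k-\xi).$$

With $\Delta\theta_k=\theta_{k+1}-\theta_k$, also define

$$D_k=Q'(\theta_k),\qquad \widetilde D_k=\int_0^1Q'(\theta_k+t\Delta\theta_k)\,dt,\qquad E_k=(I+\widetilde D_k)(I+D_k^{\mathsf T})-I.$$

Then (2) gives

$$\Delta\theta_k=(I+D_k^{\mathsf T})v_k,\qquad r_{k+1}=r_k+(I+E_k)v_k.\tag{8}$$

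Consequently $v_{k+1}=(I-B)v_k-BE_kv_k$. The increments of the linearized iteration are

$$\bar v_k=(I-B)^k\big(B(g-\theta_0)+\Phi^{\mathsf T}\xi\big).$$

Writing $(\mathcal Rf)_k=\sum_{j<k}B(I-B)^{k-1-j}f_j$, we obtain

$$v_k-\bar v_k=-B(I-B)^kQ(\theta_0)-(\mathcal R(Ev))_k.\tag{9}$$

### A.1 Proofs of Lemmas A.1–A.6

**Lemma A.1.** *If $\|v\|_S\le b$ and $\sum_k\|v_k\|\le bM$ with $M\ge1$, then $\|v\|_*\le Cb\log(2+M)$.*

*Proof.* Let $\|f\|_V\le1$. For $i\ge0$, build a step sequence $f^{(i)}$ that starts at $f_0$ and is reset to $f_k$ whenever $f_k$ differs from the current value by more than $2^{-i}$. It has at most $4^i$ jumps and stays within $2^{-i}$ of $f$.

Put $f^{(-1)}=0$. Each difference $f^{(i)}-f^{(i-1)}$ is bounded by $3\cdot2^{-i}$ and has at most $2\cdot4^i$ intervals of constancy. By Cauchy–Schwarz, its pairing with $v$ is at most $5b$. Sum these bounds up to $i=\lceil\log_2M\rceil$. The remainder $f-f^{(i)}$ contributes at most $b$. ∎

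**Lemma A.2.** *Every sequence $f$ of vectors satisfies $\|f\|_S\le3\|f\|_*$ and $\|\mathcal Rf\|_S\le3\|f\|_*$.*

*Proof.* The $S$-norm is the supremum of pairings with step sequences $\chi=\sum_{J\in\mathcal J}\mathbf 1_J\chi_J$ satisfying $\sum_J\|\chi_J\|^2\le1$. Extend such a sequence by zero. An increasing list of indices enters and leaves each $J$ at most once, so $[\chi]\le2$. Hence $\|\chi\|_V\le3$, which proves the first bound.

For the second bound, write

$$\sum_k\langle\chi_k,(\mathcal Rf)_k\rangle=\sum_j\langle\widetilde\chi_j,f_j\rangle,\qquad \widetilde\chi_j=\sum_{t\ge0}B(I-B)^t\chi_{j+1+t}.$$

Let $e$ run over an orthonormal eigenbasis of $B$, and put $\rho_e^2=\sum_J\langle\chi_J,e\rangle^2$. The scalar sequence $\langle\chi,e\rangle$ is bounded by $\rho_e$ and satisfies $[\langle\chi,e\rangle]\le2\rho_e$.

The sequence $\langle\widetilde\chi,e\rangle$ is a combination of shifts of $\langle\chi,e\rangle$, with nonnegative coefficients $\lambda(1-\lambda)^t$ whose sum is at most one. It therefore obeys the same two bounds. Summing squares over $e$ gives $\|\widetilde\chi\|_V\le3$. ∎

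**Lemma A.3 (Length of the trajectory).** *Let $n\le T<\infty$ and $\sqrt T\|\xi\|\le R$. Suppose that $\|r_k\|\le R$ and $\|E_k\|\le1/10$ for $k<n$. Then*

$$\sum_{k<n}\|v_k\|\le CR(1+m_T).$$

*Proof.* Let $d_k=\Phi r_k-\xi$. By (8),

$$\|d_{k+1}\|^2=\|d_k\|^2-2\langle v_k,(I+E_k)v_k\rangle+\|\Phi(I+E_k)v_k\|^2\le\|d_k\|^2-\tfrac12\|v_k\|^2.\tag{10}$$

The steps with $\|d_k\|\le4R/\sqrt T$ form a final segment. By (10) and Cauchy–Schwarz, their total length is at most $6R$.

For any other step, put $t=\|d_k\|/(4R)>T^{-1/2}$. Let $P$ project onto the left singular vectors of $\Phi$ with singular value greater than $t$. Then

$$\|(I-P)d_k\|\le tR+\|\xi\|\le\tfrac12\|d_k\|.$$

Thus $P\ne0$. If $\sigma_k$ is the smallest singular value greater than $t$, then $\|v_k\|\ge\sigma_k\|d_k\|/2$. Inequality (10) now gives

$$\|d_k\|-\|d_{k+1}\|\ge\frac{\|v_k\|^2}{4\|d_k\|}\ge\frac{\sigma_k}{8}\|v_k\|.$$

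Consider the steps for which $\sigma_k\in(\sigma^{(a)}/2,\sigma^{(a)}]$. They satisfy $\|d_k\|\le4R\sigma^{(a)}$, so telescoping bounds their total length by $64R$. Only scales with $\sigma^{(a)}>T^{-1/2}$ occur. Since $\sigma^{(a)}\le2^{1-a}$, there are at most $1+m_T$ of these. ∎

**Lemma A.4.** *Under the hypotheses of Theorem 4.1, with $T$ finite and $c_0$ small, the sequences indexed by $k<T$ satisfy*

$$\|E\|_V\le55\,\omega h,\qquad\sum_k\|v_k\|\le Ch(1+m_T),$$

$$\|v-\bar v\|_S+\|\Delta\theta-\bar v\|_S\le C\omega h^2\ell_T.$$

*Proof.* In an eigenbasis of $B$, each coordinate of $(I-B)^kx$ has constant sign. The $S$-norm of this sequence is therefore at most $\|\sum_{k<T}(I-B)^kx\|$. That quantity is at most $\|x'\|$ if $x=Bx'$, and at most $\sqrt T\|\xi\|$ if $x=\Phi^{\mathsf T}\xi$. Hence $\|\bar v\|_S\le3h$, and the first term on the right of (9) has $S$-norm at most $\omega h^2/2$.

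We prove by induction on $n$ that the first $n$ terms of $v$ and of $\Delta\theta$ have $S$-norm at most $4h$. The case $n=0$ is empty.

Assume the claim for some $n<T$. For $k\le n$ we then have $\|\theta_k\|\le5h$ and $\|r_k\|\le7h$. It follows that $\|v_n\|\le8h$ and $\|\Delta\theta_n\|\le9h$. On the indices $k\le n$, therefore,

$$\|v\|_S\le12h,\qquad\|\Delta\theta\|_S\le13h,\qquad\|\theta_{k+1}\|\le14h.$$

By (A-I) and Minkowski's inequality, $\|D\|_V$ and $\|\widetilde D\|_V$ are at most $27\omega h$. For small $c_0$ this gives $\|E\|_V\le55\omega h\le1/10$.

Lemma A.3 with $R=7h$ gives the asserted length bound on these indices. Lemma A.1 then gives $\|v\|_*\le Ch\ell_T$. Combining (7), (8), (9) and Lemma A.2,

$$\|v-\bar v\|_S+\|\Delta\theta-\bar v\|_S\le\omega h^2+\big(6\|E\|_V+3\|D\|_V\big)\|v\|_*\le C\omega h^2\ell_T .$$

The right side is at most $h$ when $c_0$ is small, which closes the induction. The last induction step yields all three assertions. ∎

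**Lemma A.5.** *In the setting of Section 3, with $\|\cdot\|_{\rm nuc}$ denoting the sum of singular values,*

$$\max_{\|u\|=1}\|(K_{ij}u_iu_j)\|_{\rm nuc}=\frac1\pi\log m+O(1).$$

*Proof.* Put $\mu_a=(\sigma^{(a)})^2$, so that $\mu_{a+1}\le\mu_a/4$. Define $a(i)$ by $\lambda_i\in(\mu_{a(i)}/4,\mu_{a(i)}]$. Let $\rho_a^2=\sum_{a(i)=a}u_i^2$ and

$$K^0_{ij}=\tfrac12\big(1+\operatorname{sign}(a(j)-a(i))\big).$$

We have the expansions

$$1-K_{ij}=\sum_{k\ge0}(1-\lambda_i)^k\lambda_j(1-\lambda_j)^k,\qquad K_{ij}=\sum_{k\ge0}\lambda_i(1-\lambda_i)^k(1-\lambda_j)^{k+1}.$$

Use the first on blocks $(a,b)$ with $a\le b$, and the second on blocks with $a>b$. After multiplication by $u_iu_j$, each is a sum of rank-one matrices whose norms add up to at most $4\cdot4^{-|a-b|}\rho_a\rho_b$. Allowing for the constant $1/2$ on diagonal blocks,

$$\|((K_{ij}-K^0_{ij})u_iu_j)\|_{\rm nuc}\le5\sum_{a,b}4^{-|a-b|}\rho_a\rho_b\le9.$$

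The matrix $(K^0_{ij}u_iu_j)$ has the same nonzero singular values as

$$\tfrac12\rho\rho^{\mathsf T}+\tfrac12\,\mathrm{diag}(\rho)\,\Sigma\,\mathrm{diag}(\rho),\qquad \Sigma=(\operatorname{sign}(b-a))_{a,b=1}^m .$$

We finish with the skew-circulant computation of Mathias (1993). The matrix $\Sigma$ has orthonormal eigenvectors $f_l=m^{-1/2}(e^{\mathrm i\pi(2l-1)a/m})_a$, with eigenvalues $\mathrm i\cot\frac{(2l-1)\pi}{2m}$. Since $\|\mathrm{diag}(\rho)f_l\|^2=1/m$,

$$\|\mathrm{diag}(\rho)\,\Sigma\,\mathrm{diag}(\rho)\|_{\rm nuc}\le\frac1m\sum_{l=1}^m\Big|\cot\frac{(2l-1)\pi}{2m}\Big|=\frac2\pi\log m+O(1).$$

Equality holds in the inequality when every $\rho_a$ equals $m^{-1/2}$. ∎

The last lemma concerns $B=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ with $n\ge3$ and $0<\lambda_{i+1}\le\lambda_i/4$. Put $L=\log n$ and $\mathbf e=n^{-1/2}(1,\dots,1)$. Let $H$ be the antisymmetric matrix with $H_{ij}=1/(\pi(i-j))$ for $i\ne j$. Hilbert's inequality (Schur, 1911) states that $\|H\|\le1$. Define

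$$q(w)=-\langle Hw,Bw\rangle=\sum_{i<j}\frac{\lambda_i-\lambda_j}{\pi(j-i)}w_iw_j .$$

**Lemma A.6.** *Let $w_0=\mathbf e$ and $w_{k+1}=e^{\vartheta_kH}(I-\gamma_kB)w_k$, where $0\le\gamma_k\lambda_1\le1$. Suppose that $\nu:=\sum_{k<J-1}|\vartheta_k|\le1$. Then*

$$\sum_{k<J}\gamma_k|q(w_k)|\le8L,\qquad\sum_{k<J}\gamma_k\langle Bw_k,w_k\rangle\le4,\tag{11}$$

$$\sum_{k<J}\gamma_k\Big(\frac L{10}\langle Bw_k,w_k\rangle-q(w_k)\Big)_+\le7L\,(\nu+n^{-1/2}).\tag{12}$$

*Proof.* Call $\beta\in[0,\infty)^n$ an envelope of $(x_k)_{k<J}$ if, for every $i$,

$$\max_k|x_{k,i}|\le\beta_i\qquad\text{and}\qquad\sum_k\gamma_k\lambda_i|x_{k,i}|\le\beta_i.$$

The symmetric matrix $(|H_{ij}|)$ has row sums at most $2L$. Thus sequences $x,x'$ with envelopes $\beta,\beta'$ satisfy

$$\sum_k\gamma_k|\langle Hx_k,Bx'_k\rangle|\le2L\|\beta\|\|\beta'\|,\qquad\sum_k\gamma_k|\langle x_k,Bx_k'\rangle|\le\|\beta\|\|\beta'\|.\tag{13}$$

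By telescoping, $\bar w_k=\prod_{j<k}(I-\gamma_jB)\mathbf e$ has envelope $\mathbf e$. Since $\|w_k\|\le1$, we can write $w_{k+1}=(I-\gamma_kB)w_k+f_k$ with $\|f_k\|\le|\vartheta_k|$. Superposition shows that $w-\bar w$ has the envelope $\beta_i=\sum_{k<J-1}|f_{k,i}|$, whose norm is at most $\nu$.

Now (13) proves (11). It also shows that replacing $w$ by $\bar w$ changes the left side of (12) by at most $6L\nu+3L\nu/10$.

The coordinates of $\bar w_k$ are nonnegative and nondecreasing in $i$. Hence

$$q(\bar w_k)\ge\frac3{4\pi}\sum_i\lambda_i\bar w_{k,i}^2\log(n-i+1).$$

The coefficient $\frac3{4\pi}\log(n-i+1)$ is at least $L/10$ whenever $n-i+1\ge\sqrt n$. Fewer than $\sqrt n$ indices remain, and each satisfies $\sum_k\gamma_k\lambda_i\bar w_{k,i}^2\le1/n$. This proves (12). ∎

### A.2 Proof of Theorem 3.1

Theorem 4.1, whose proof does not use this subsection, gives convergence to an interpolant and $\sup_k\|\theta_k-\bar\theta_k\|=O(h^2)$. The equation $F(\theta_\infty)=\Psi g$ implies

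$$\Pi\theta_\infty=g-\Pi Q(\theta_\infty)=hu-\tfrac12h^2\,\Pi Q''(0)[u,u]+o(h^2).$$

Each $v_k$ is orthogonal to $\ker\Psi$. For $z\in\ker\Psi$, equation (8) therefore gives

$$\langle\theta_\infty,z\rangle=\sum_k\langle Q'(\theta_k)z,v_k\rangle.$$

Here $Q'(\theta_k)z=Q''(0)[\bar\theta_k,z]+o(h)$ uniformly in $k$. For fixed $W$ and $\eta$, the series $\sum_t\|B(I-B)^t\|$ converges. Lemma A.4 and (9) thus give $\sum_k\|v_k\|=O(h)$ and $\sum_k\|v_k-\bar v_k\|=O(h^2)$. Consequently

$$\langle\theta_\infty,z\rangle=\sum_k\langle Q''(0)[\bar\theta_k,z],\bar v_k\rangle+o(h^2).$$

Insert $\bar\theta_k=(I-(I-B)^k)g$ and $\bar v_k=B(I-B)^kg$. Formula (4) follows from

$$\sum_{k\ge0}\big(1-(1-\lambda_i)^k\big)\lambda_j(1-\lambda_j)^k=K_{ij}.$$

For a unit vector $z\in\ker\Psi$, the matrix $(\langle Q''(0)[e_i,z],e_j\rangle)$ has norm at most $\omega$. Trace duality and Lemma A.5 give the upper bound in (5).

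For the lower bound, take

$$Q(\theta)=\omega\langle\theta,z\rangle\,O\,\Pi\theta,$$

where $O$ is an orthogonal transformation of $(\ker\Psi)^\perp$. This map satisfies (A-I), because

$$\|Q''[x,x']\|\le\omega\big(|\langle x,z\rangle|\,\|\Pi x'\|+|\langle x',z\rangle|\,\|\Pi x\|\big)\le\omega\|x\|\|x'\|.$$

The right side of (4) becomes $\omega\sum_{i,j}K_{ij}u_iu_j\langle Oe_i,e_j\rangle$. Its maximum over $O$ is $\omega\|(K_{ij}u_iu_j)\|_{\rm nuc}$, and Lemma A.5 completes the proof. ∎

### A.3 Proof of Theorem 4.1

For finite $T$ and $k\le T$, we have $\|\theta_k-\bar\theta_k\|\le\|\Delta\theta-\bar v\|_S$. Lemma A.4 therefore gives (6).

For $T=\infty$, apply that lemma on every finite horizon. It gives $\sum_k\|v_k\|<\infty$, so $\theta_k$ converges by (8). Since $v_k\to0$, we get $Br_\infty=0$, that is, $F(\theta_\infty)=y$. Finally,

$$\bar\theta_k=g+(I-B)^k(\theta_0-g)\longrightarrow\theta_0+\Psi^+(y-\Psi\theta_0).\qquad∎$$

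### A.4 Proof of Theorem 5.1

The lower bound on $h_*$ follows from Theorem 4.1.

For the upper bound, take $g=0$. Replacing $Q$ by $tQ(\cdot/t)$ multiplies trajectories by $t$ and divides $\mathrm{Lip}(Q')$ by $t$. For large $m$, it therefore suffices to construct an example with $\|\theta_0\|=1$ and $\mathrm{Lip}(Q')\le C/\log m$. We treat bounded $m$ at the end.

**The model.** Choose orthonormal eigenvectors of $B$ for the eigenvalues $(\sigma^{(4)})^2,\dots,(\sigma^{(m)})^2$. Identify their span $U$ with $\mathbb R^n$, where $n=m-3$. On $U$ we are in the setting of Lemma A.6, with $\lambda_1\le1/64$. Put $\varepsilon=110/L$, and take $m$ so large that $\varepsilon\le1$.

Choose smooth functions $f,b$ on $(0,\infty)$, with $|sf'(s)|+|sb'(s)|\le C$, as follows:

- $0\le f\le1$, with $f=1$ on $[\frac12,2L]$ and $f=0$ outside $[\frac14,4L]$.
- $0\le b\le11$, with $b=0$ on $(0,L]$, $b=11$ on $[2L,4L]$, $b\ge1$ on $[4L,8L]$, and $b=1$ on $[8L,\infty)$.

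Define

$$\phi(s)=\int_0^s\frac{f(t)}t\,dt,\qquad a(s)=\exp\Big(-\int_0^s\frac{b(t)}t\,dt\Big),\qquad M(s)=a(s)e^{\varepsilon\phi(s)H}.$$

Set $G(x)=M(\|x\|)x$ on $U$. Let $Q(\theta)=G(x)-x$, where $x$ is the orthogonal projection of $\theta$ onto $U$. Then $Q$ is smooth and vanishes near $0$. From $sM'=(\varepsilon fH-bI)M$ and the supports of $f$ and $b$,

$$\|Q''\|\le\sup_s\big(3\|M'(s)\|+s\|M''(s)\|\big)\le C/L .$$

**The iteration.** The $U$-component $x_k$ of $\theta_k$ evolves on its own, by gradient descent with unit step on $\frac12\langle BG(x),G(x)\rangle$. Write $s_k=\|x_k\|$, and let $a_k,b_k,f_k,\phi_k$ denote values at $s_k$. With $u_k=e^{\varepsilon\phi_kH}x_k$, differentiation gives

$$x_{k+1}=(1+\tau_k)x_k-a_k^2e^{-\varepsilon\phi_kH}Bu_k,\qquad \tau_k=a_k^2\,\frac{\varepsilon f_kq(u_k)+b_k\langle Bu_k,u_k\rangle}{s_k^2}.\tag{14}$$

If $s_k>4L$, then

$$\langle x_k,x_{k+1}-x_k\rangle=a_k^2(b_k-1)\langle Bu_k,u_k\rangle\ge0.$$

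The open set $\{\|x\|>4L\}$ is thus forward invariant. On this set,

$$\eta\|WF(\theta)\|^2\ge\lambda_n\|G(x)\|^2\ge\lambda_n\big(8L\,a(8L)\big)^2>0.$$

It remains to show that the unit vector $x_0=e^{-\varepsilon\phi(1)H}\mathbf e$ reaches this set in finitely many steps. All nearby initial points then do so by continuity.

We have $|\tau_k|\le12/64<1/4$. Define

$$w_k=\frac{u_k}{\prod_{j<k}(1+\tau_j)},\qquad\gamma_k=\frac{a_k^2}{1+\tau_k},\qquad\vartheta_k=\varepsilon(\phi_{k+1}-\phi_k).$$

By (14), these obey the recursion of Lemma A.6, with $\gamma_k\lambda_1\le1/48$. Put $t_k=\log(\|w_k\|/\|w_{k+1}\|)$. Since $\|(I-\gamma_kB)w\|\,\|w\|\ge\langle(I-\gamma_kB)w,w\rangle$, we have

$$0\le t_k\le\frac{11}{10}\,\frac{\gamma_k\langle Bw_k,w_k\rangle}{\|w_k\|^2},\qquad \log\frac{s_{k+1}}{s_k}=\log(1+\tau_k)-t_k.\tag{15}$$

Furthermore, the quantity

$$\widehat\tau_k:=\frac{\tau_k}{1+\tau_k}=\gamma_k\,\frac{\varepsilon f_kq(w_k)+b_k\langle Bw_k,w_k\rangle}{\|w_k\|^2}\tag{16}$$

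satisfies $\widehat\tau_k\le\log(1+\tau_k)$ and $|\log(1+\tau_k)|\le2|\widehat\tau_k|$.

Let $J$ be the first index with $s_J\notin[\frac12,4L]$ or $\|w_J\|<L^{-1/8}$. It is finite: as long as $s_k\le4L$, the numbers $\gamma_k$ are bounded below and $\|w_k\|$ decays geometrically.

**The total rotation is small.** We claim that

$$\sum_{k<J}|\vartheta_k|\le CL^{-3/4}.\tag{17}$$

Suppose that $1\le j\le J$ and $\sum_{k<j-1}|\vartheta_k|\le1$. This holds for $j=1$. Since $0\le s\phi'(s)\le1$, equation (15) gives $|\vartheta_k|\le\varepsilon(2|\widehat\tau_k|+t_k)$. Also $\|w_k\|^{-2}\le L^{1/4}$ for $k<J$. Therefore (11), (15) and (16) imply

$$\sum_{k<j}|\vartheta_k|\le C\varepsilon L^{1/4}(\varepsilon L+1)\le CL^{-3/4}.$$

The right side is at most $1$ for large $m$. Induction on $j$ proves (17).

**The iterate escapes.** For $k<J$ we have $\varepsilon f_kL/10+b_k=11f_k+b_k\ge11$. Combining (12) with (15)–(17),

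$$\sum_{k<J}\widehat\tau_k\ \ge\ 10\sum_{k<J}t_k-7\varepsilon L^{5/4}\big(CL^{-3/4}+n^{-1/2}\big).$$

The error term is $O(L^{-1/2})$, so it is less than $\log2$ for large $m$. Summing the identity in (15) gives

$$s_J\ge\tfrac12\|w_J\|^{-9}.$$

In particular $s_J\ge1/2$. If $\|w_J\|<L^{-1/8}$, then $s_J>L^{9/8}/2>4L$ for large $m$. Either stopping condition therefore forces $s_J>4L$, as required.

**Bounded $m$.** Let $U$ be spanned by one eigenvector of $B$ with positive eigenvalue. Use the same model with $H=0$ and $L=1$, and start at $\|x_0\|=5$. The forward invariance argument applies unchanged, and $\|x_0\|\,\mathrm{Lip}(Q')\le C$. ∎

## Appendix B. On the applicability of Theorem 4.1

Consider a two-layer network of width $M$ with fixed output weights $|a_r|\le1$ and initial hidden weights $w_r^0$. Let the activation $\varphi$ satisfy $|\varphi'|\le1$ and $\mathrm{Lip}(\varphi')\le1$. Let the inputs $x_j$, with $\|x_j\|\le1$, be the rows of a matrix $X$. After the initial output is subtracted, the model is

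$$F_j(\theta)=\frac1{\sqrt M}\sum_{r=1}^Ma_r\Big(\varphi(\langle w_r^0+\theta_r,x_j\rangle)-\varphi(\langle w_r^0,x_j\rangle)\Big).$$

For any $v=(v_r)$,

$$\|(F'(\theta)-F'(\theta'))v\|\le\frac1{\sqrt M}\sum_r\|\theta_r-\theta'_r\|\,\|Xv_r\|\le\frac{\|X\|}{\sqrt M}\|\theta-\theta'\|\,\|v\|.$$

Suppose that the tangent kernel matrix $\Psi\Psi^{\mathsf T}$ has smallest eigenvalue $\lambda_0>0$. Then (A-I) holds with $\omega=\|X\|/\sqrt{M\lambda_0}$. Put $h=\|\Psi^+y\|$, and assume

$$M\ \ge\ C\,\frac{\|X\|^2h^2}{\lambda_0}\,\log^2(2+N).$$

By Theorem 4.1, training from $\theta_0=0$ converges to an interpolant for every invertible $W$ and every step size allowed by (A-III). At any input in the unit ball, the network output is $1$-Lipschitz in $\theta$. The predictions obtained from any two weights therefore differ there by at most

$$C\,\frac{\|X\|\,h^2\log(2+N)}{\sqrt{M\lambda_0}}.$$

Neither the required width nor this bound depends on the weights.
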